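\documentclass[12pt]{article}
\usepackage[a4paper, left=2cm, right=2cm, bottom=3cm, top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\End}{End}

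\begin{document}
\title{A sharp accessibility time for discrete-time linear systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the system $g_{k+1}=F(u_k)\psi(g_k)$ on a connected Lie group of dimension $n$, where $\psi$ is an automorphism and $F(0)=e$. For $F$ of class $C^1$ on a connected open control range, Cavalheiro, Santana and Viscovini showed that the system is accessible exactly when a certain subalgebra $\fh$ is the whole Lie algebra. We prove that accessibility then occurs within $n-r+1$ steps, where $r$ is the largest rank of $dF$. This bound is attained for all $1\le r\le n$. If $F$ is only locally Lipschitz, the criterion still holds and $n$ steps suffice. It also holds for every continuous $F$ on a path-connected control range. In that case we obtain the bound $n(n+1)/2$, and the bound $n$ when the image of $F$ generates the group.
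\end{abstract}

\section{Introduction}

Accessibility of a control system asks that the states reachable from any given state fill a set with non-empty interior, and that the same hold in reversed time. Once a system is known to be accessible, one may ask how long the interior takes to appear. In continuous time, Krener's theorem \cite{Krener} shows that under the Lie algebra rank condition it appears in arbitrarily small time. This covers the linear systems on Lie groups of Ayala and Tirao \cite{AT}.

In discrete time several steps are needed in general. For the system $x_{k+1}=Ax_k+Bu_k$ on $\R^n$, the condition of Kalman, Ho and Narendra \cite{KHN} decides accessibility, and $n-\operatorname{rank}B+1$ steps are enough. The reason is that the rank of $(B\ \ AB\ \cdots\ A^{k-1}B)$ increases strictly with $k$ until it reaches its final value.

Colonius, Cossich and Santana \cite{CCS} introduced the analogous systems on a connected Lie group $G$ with Lie algebra $\fg$. They have the form
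\begin{equation}\label{sys}
g_{k+1}=F(u_k)\,\psi(g_k),\qquad u_k\in U,
\end{equation}
where $\psi$ is an automorphism of $G$ and $F:U\to G$ satisfies $F(0)=e$. Let $\bpsi$ be the differential of $\psi$ at $e$. Let $\fh$ be the smallest $\bpsi$-invariant subalgebra containing the Lie algebra of the subgroup generated by $F(U)$. Cavalheiro, Santana and Viscovini \cite[Theorems 3.8 and 3.17]{CSV} proved that (\ref{sys}) is accessible if and only if $\fh=\fg$. They assume that $U$ is a connected open, or a compact convex, neighborhood of $0\in\R^m$, and that $F$ is continuous on $U$ and $C^1$ on its interior. Their criterion comes with no bound on the number of steps. They obtain the bound $n=\dim G$ only under the stronger ad-rank condition, which says that the linearization at $(e,0)$ is controllable \cite[Theorem 3.18]{CSV}.

For general invertible systems, accessibility criteria are due to Jakubczyk and Sontag \cite{JS}. The number of steps has been studied for analytic systems, where $n$ steps decide accessibility from generic states, while special states may need more (see Sarafrazi et al.\ \cite{SPBK}). When $F$ is analytic, the standard argument with generic ranks applies to (\ref{sys}), and we claim no novelty for that case. The argument fails for smooth $F$. In Example \ref{ex:plateau}, $F$ is $C^\infty$ and the largest ranks of the successive endpoint maps are $4,8,8,9$.

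We improve the criterion of \cite{CSV} in two ways.
\begin{itemize}
\item[1-] Under the hypotheses of \cite{CSV}, an accessible system is accessible within $n-r+1$ steps, where $r$ is the largest rank of $dF$. Thus the optimal bound of the Euclidean linear theory holds on every connected Lie group. If $C^1$ is weakened to locally Lipschitz, the criterion holds with the bound $n$ (Theorem \ref{thm:A} and Remark \ref{rem:compact}).
\item[2-] The criterion holds whenever $U$ is path-connected and $F$ is continuous. Here $n(n+1)/2$ steps suffice, and $n$ steps suffice if $F(U)$ generates $G$ (Theorem \ref{thm:B}). We do not know whether $n$ steps suffice for every continuous $F$.
\end{itemize}

For the first result we use one kind of input until the rank stops growing, show that an invariant object has then been produced, and pass to another kind. This plan is familiar from Heymann's lemma \cite{Heymann}, where the invariant object is a subspace of $\R^n$. Related bounds on $\R^n$, for sparse inputs, are given by Joseph and Murthy \cite{JM}. Here the invariant object is a subspace of the exterior algebra of $\fg$, and the main new step is its construction in Proposition \ref{prop:stage}.

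For the second result we adapt Krener's argument, with covering dimension in place of rank. The use of the dimension of products of arcs in a group goes back to Gleason and Palais \cite{GP}. Banakh, Jab\l o\'nska and Jab\l o\'nski \cite{BJJ} proved that the sum of $n$ copies of a continuum in $\R^n$ which lies in no hyperplane has an interior point. For path-connected sets, Corollary \ref{cor:power} extends this to Lie groups.

Section \ref{sec:prelim} fixes the notation and collects the tools. Section \ref{sec:access} contains the two theorems and their proofs, followed by examples on $\R^n$, on $\mathrm{SO}(3)$ and on the Heisenberg group.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a connected Lie group of dimension $n\ge1$. Unless stated otherwise, $U$ is a path-connected space with a distinguished point $0$, and $F:U\to G$ is continuous with $F(0)=e$. We write $K=F(U)$. The set reachable from $e$ in $k$ steps is
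\[
\cR_k=K\,\psi(K)\cdots\psi^{k-1}(K),\qquad \cR_0=\{e\},
\]
so that $\cR_k\subset\cR_{k+1}$ and $\cR_{j+k}=\cR_j\,\psi^j(\cR_k)$. The points reachable from $x$, and those controllable to $x$, in $k$ steps form the sets
\begin{equation}\label{translate}
\cR_k(x)=\cR_k\,\psi^k(x),\qquad \mathcal C_k(x)=\psi^{-k}(\cR_k^{-1}x).
\end{equation}

\begin{definition}
The system (\ref{sys}) is \emph{accessible} if $\bigcup_k\cR_k(x)$ and $\bigcup_k\mathcal C_k(x)$ have interior points for every $x\in G$. Its \emph{accessibility time} $\tau$ is the least $k$ with $\Int\cR_k\ne\emptyset$, and $\tau=\infty$ if there is none.
\end{definition}

Lie subgroups are not assumed to be closed. By Yamabe's theorem \cite{Yamabe,Goto}, every path-connected subgroup of $G$ is a connected Lie subgroup. This applies to the group $H_j$ generated by $K,\psi(K),\dots,\psi^{j-1}(K)$, with $H_0=\{e\}$. Let $\fh_j$ be its Lie algebra. As in \cite{CSV}, $\fh$ is the smallest $\bpsi$-invariant subalgebra containing $\fh_1$, and $H$ is the corresponding connected Lie subgroup.

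We use the derivative $\hat d$ of \cite{CSV}. If a map $\mu$ from an open subset of a Euclidean space to $G$ is differentiable at $p$, then $\hat d\mu_p=d(R_{\mu(p)^{-1}})\circ d\mu_p$ takes values in $\fg$. For a path we regard it as an element of $\fg$. Put
\[
A_g=\Ad(g)\,\bpsi,\qquad (c*\mu)(q,p)=c(q)\,\psi(\mu(p)).
\]
The product rule gives, in block form,
\begin{equation}\label{product}
\hat d(c*\mu)_{(q,p)}=\big(\hat dc_q\ \ \ A_{c(q)}\hat d\mu_p\big).
\end{equation}
Iterated products are bracketed from the right. The endpoint map $\Phi_k=F*\cdots*F:U^k\to G$ has image $\cR_k$. If $U\subset\R^m$ is open and $F$ is $C^1$, then $\hat d\Phi_k$ is the Kalman-type matrix
\[
\big(\hat dF_{u_1}\ \ \ A_{F(u_1)}\hat dF_{u_2}\ \ \cdots\ \ A_{F(u_1)}\cdots A_{F(u_{k-1})}\hat dF_{u_k}\big),
\]
and we denote by $\rho_k$ its largest rank on $U^k$.

\begin{lemma}\label{lem:coset}
Let $N$ be a connected Lie subgroup with Lie algebra $\fn$. If a Lipschitz path $\gamma$ satisfies $\hat d\gamma_t\in A_{\gamma(t)}\fn$ for almost every $t$, then $\gamma$ stays in $\gamma(0)\psi(N)$.
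\end{lemma}
\begin{proof}
The hypothesis says that $\gamma$ is almost everywhere tangent to the foliation by the cosets $x\psi(N)$. In a foliation chart, the transverse coordinates of $\gamma$ are locally Lipschitz and have zero derivative almost everywhere. Hence they are locally constant.
\end{proof}

The next notion will replace analyticity.

\begin{definition}
Let $P$ be a non-empty open subset of a Euclidean space. A continuous map $y$ from $P$ to a finite-dimensional vector space is \emph{rigid} if every polynomial that vanishes on $y(P')$, for some non-empty open $P'\subset P$, vanishes on $y(P)$.
\end{definition}

\begin{lemma}\label{lem:rigid}
The following properties hold.
\begin{itemize}
\item[1-] Every continuous map $y$ as above is rigid on some open ball in $P$.
\item[2-] If $y_1,y_2$ are rigid and $\pi$ is a polynomial map, then $(p_1,p_2)\mapsto\pi(y_1(p_1),y_2(p_2))$ is rigid.
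\item[3-] A rigid matrix-valued map attains its largest rank on a dense open set.
\end{itemize}
\end{lemma}
\begin{proof}
For item 1, attach to each open ball $B\subset P$ the ideal of polynomials vanishing on $y(B)$. By Hilbert's basis theorem one of these ideals is maximal among them. Every ball inside the corresponding ball then has the same ideal. For item 2, a polynomial in $(y_1,y_2)$ that vanishes on an open box $P_1'\times P_2'$ vanishes on $P_1\times P_2'$, and then on $P_1\times P_2$. For item 3, apply the definition to the minors.
\end{proof}

We also need three classical results. Below, $\dim$ of a compact metric space is its covering dimension, and $\check H^*$ is \v Cech cohomology with integer coefficients.
\begin{itemize}
\item (Ramsey \cite{Ramsey}.) Any finite coloring of the $j$-element subsets of an infinite set is constant on the $j$-element subsets of some infinite subset.
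\item (\cite[Chapter IV]{HW}.) A compact subset of an $n$-manifold has dimension at most $n$, with equality if and only if it has an interior point.
\item (Alexandroff; see \cite[Chapter VIII]{HW} and \cite[Section 1]{Dr}.) If $S$ is a non-empty compact metric space of finite dimension, then $\dim S$ is the largest $d$ such that $\check H^d(S,C)\neq0$ for some closed $C\subset S$.
\end{itemize}
On compact pairs, $\check H^*$ is homotopy invariant, has exact sequences of triples, is invariant under relative homeomorphisms, and takes decreasing intersections to direct limits \cite[Chapters IX and X]{ES}.

\section{Conditions for Accessibility}\label{sec:access}

We begin with the elementary implications, which are proved as in \cite{CSV} and need no regularity of $F$.

\begin{lemma}\label{lem:basic}
If $\tau<\infty$, then the system is accessible. If the system is accessible, then $\fh=\fg$. Moreover, the sequence $\fh_0\subset\fh_1\subset\cdots$ increases strictly until it reaches $\fh$.
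\end{lemma}
\begin{proof}
The first claim follows from (\ref{translate}). Since $K\subset H=\psi(H)$, all the sets $\cR_k$ and $H_j$ lie in $H$. A subgroup with an interior point is all of $G$, which gives the second claim. If $\fh_j=\fh_{j+1}$, then $H_j=H_{j+1}$ contains both $K$ and $\psi(H_j)$. Hence $\fh_j$ is $\bpsi$-invariant and contains $\fh_1$, so $\fh_j=\fh$.
\end{proof}

It remains to bound $\tau$ when $\fh=\fg$.

\subsection{Main results}

\noindent{\bf $U$ connected and open, $F$ locally Lipschitz.} Our first theorem gives the sharp bound.

\begin{theorem}\label{thm:A}
Let $U$ be a connected open neighborhood of $0\in\R^m$, and let $F$ be locally Lipschitz. Let $r=1$, or let $r\ge1$ be the rank of $dF$ at some point near which $F$ is $C^1$. Then the following are equivalent:
\begin{itemize}
\item[1-] the system (\ref{sys}) is accessible;
\item[2-] $\fh=\fg$;
\item[3-] $\tau\le n-r+1$.
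\end{itemize}
If $F$ is $C^1$ on $U$ then, whether or not the system is accessible,
\[
\rho_k\ge\min\{\dim\fh,\ r+k-1\}\qquad\text{for all }k\ge1.
\]
\end{theorem}

The proof needs several lemmas, in which the hypotheses of the theorem are in force. We first move the problem to the exterior algebra $\Lambda\fg$. Linear maps of $\fg$ act on $\Lambda\fg$ in the usual way. For $g\in G$ and $\beta\in\Lambda\fg$, define
\[
T_{g,\beta}\in\End(\Lambda\fg),\qquad T_{g,\beta}\,\omega=\beta\wedge A_g\omega .
\]
Suppose that $u\in U$, that $L\subset\R^m$ is a subspace, and that the restriction of $F$ to $(u+L)\cap U$ is differentiable at $u$. If $V\subset\fg$ is the image of its derivative $\hat d$ at $u$, we call $(F(u),V)$ an \emph{input pair}. Let
\[
\cT=\operatorname{span}\{T_{g,\beta}:\ (g,V)\text{ is an input pair},\ \beta\in\Lambda V\}.
\]
Taking $L=0$ shows that $A_g=T_{g,1}\in\cT$ for every $g\in K$. Products of spaces of operators and spaces of vectors will always mean linear spans of products. Put
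\[
\cE_0=\Lambda^0\fg=\R,\qquad \cE_{k+1}=\cT\cE_k,\qquad \delta_k=\max\{d:\cE_k\cap\Lambda^d\fg\neq0\}.
\]
Since $A_e\in\cT$, the sequence $\delta_k$ is non-decreasing.

\begin{lemma}\label{lem:interior}
If $F$ is $C^1$, then $\rho_k\ge\delta_k$. In any case, $\delta_k=n$ implies $\Int\cR_k\neq\emptyset$.
\end{lemma}
\begin{proof}
The space $\cE_k$ is spanned by the elements
\[
\beta_1\wedge A_{g_1}\beta_2\wedge\cdots\wedge A_{g_1}\cdots A_{g_{k-1}}\beta_k ,
\]
where $(g_i,V_i)$ are input pairs and $\beta_i\in\Lambda V_i$ are homogeneous. One such element of degree $\delta_k$ is non-zero. For it, the space $V_1+A_{g_1}V_2+\cdots+A_{g_1}\cdots A_{g_{k-1}}V_k$ has dimension at least $\delta_k$. By (\ref{product}), this space is the image of the derivative at $(u_1,\dots,u_k)$ of $\Phi_k$ restricted to $\prod_i(u_i+L_i)$. This proves the first claim.

If $\delta_k=n$, we restrict further and choose coordinates in which the map becomes a continuous map $\Phi(x)=x+o(|x|)$ near $0\in\R^n$. For small $\varepsilon>0$ and $|y|\le\varepsilon/2$, the map $x\mapsto y+x-\Phi(x)$ sends the closed ball of radius $\varepsilon$ into itself. By Brouwer's theorem it has a fixed point, so $y$ is a value of $\Phi$.
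\end{proof}

\begin{definition}
A \emph{sheet} is a $C^1$ map $\mu:P\to G$, on a non-empty open subset of a Euclidean space, such that $p\mapsto\hat d\mu_p$ is rigid. We write $W_p=\im\hat d\mu_p$ and $\rk\mu=\max_p\dim W_p$, and we call $p$ \emph{regular} if $\dim W_p=\rk\mu$. We set
\[
E(\mu)=\sum_{p\in P}\Lambda^{\rk\mu}W_p,\qquad
\fn(\mu)=\bigcap_{p\text{ regular}}W_p=\{X\in\fg: X\wedge E(\mu)=0\}.
\]
A \emph{patch} is a $C^1$ map $c:Q\to G$, on an open ball, such that $q\mapsto(A_{c(q)},\hat dc_q)$ is rigid and $T_{c(q),\beta}\in\cT$ for all $q\in Q$ and $\beta\in\Lambda(\im\hat dc_q)$.
\end{definition}

Note that $E(\mu)\neq0$, and that an invertible linear map of $\fg$ which preserves $E(\mu)$ also preserves $\fn(\mu)$. By Lemma \ref{lem:rigid}, every non-empty open set on which $F$ is $C^1$ contains a ball on which $F$ is a patch. In general, neither a sheet nor a patch is required to take values in a reachable set.

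The next lemma is a form of the tangency argument in Krener's theorem.

\begin{lemma}\label{lem:tangent}
For every sheet $\mu$, the space $\fn(\mu)$ is a subalgebra of dimension at most $\rk\mu$. Its connected Lie subgroup $N$ satisfies
\begin{equation}\label{cosetE}
A_xE(\mu)=A_gE(\mu)\qquad\text{for all }g\in G\text{ and }x\in g\psi(N).
\end{equation}
\end{lemma}
\begin{proof}
The bound on the dimension is clear, and we may assume $d=\rk\mu>0$. Let $X\in\fn(\mu)$, and let $p$ be regular. Choose a small $d$-dimensional open disc through $p$ which $\mu$ embeds onto a $C^1$ submanifold $M$. Every point $p'$ of the disc is regular, and the tangent space of $M$ at $\mu(p')$, translated on the right to $e$, is $W_{p'}$. So the right-invariant field $X$ restricts to a continuous vector field on $M$.

By Peano's theorem this field has integral curves in $M$ through all points near $\mu(p)$, defined on a common time interval. By uniqueness in $G$, these curves are $t\mapsto\exp(tX)x$. Thus, for small $t$, left translation by $\exp tX$ maps a neighborhood of $\mu(p)$ in $M$ into $M$. Differentiating, we find that $\Ad(\exp tX)W_p$ is one of the spaces $W_{p'}$. Hence
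\[
\Ad(\exp tX)\,\Lambda^dW_p\subset E(\mu)
\]
for small $t$, and then for all $t$ by analyticity.

It follows that $\Ad(\exp tX)$ preserves $E(\mu)$, and therefore $\fn(\mu)$. So $\fn(\mu)$ is a subalgebra and $\Ad(N)$ preserves $E(\mu)$. Now (\ref{cosetE}) follows from $A_{g\psi(h)}=A_g\Ad(h)$.
\end{proof}

Given patches $c_1,\dots,c_j$ and an integer $a\ge0$, let $\cS_a(c_1,\dots,c_j)\subset\cT^j$ be the span of the operators
\[
T_{c_1(q_1),\beta_1}\cdots T_{c_j(q_j),\beta_j},\qquad
\beta_i\in\Lambda^{a_i}\big(\im\hat d(c_i)_{q_i}\big),\quad a_1+\cdots+a_j=a .
\]

\begin{lemma}\label{lem:compose}
Let $\mu$ be a sheet, and let $c,c_1,\dots,c_j$ be patches.
\begin{itemize}
\item[1-] The map $\nu=c_1*\cdots*c_j*\mu$ is a sheet, the number $a=\rk\nu-\rk\mu$ is non-negative, and $E(\nu)=\cS_a(c_1,\dots,c_j)E(\mu)$.
\item[2-] If $\rk(c*\mu)=\rk\mu$, then for every $q$ we have $\im\hat dc_q\subset A_{c(q)}\fn(\mu)$ and $E(c*\mu)=A_{c(q)}E(\mu)$.
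\end{itemize}
\end{lemma}
\begin{proof}
By (\ref{product}) and Lemma \ref{lem:rigid}, $\nu$ is a sheet. With $x_i=c_i(q_i)$ and $V_i=\im\hat d(c_i)_{q_i}$, the image of $\hat d\nu$ at $(q_1,\dots,q_j,p)$ is
\begin{equation}\label{image}
V_1+A_{x_1}V_2+\cdots+A_{x_1}\cdots A_{x_{j-1}}V_j+A_{x_1}\cdots A_{x_j}W_p .
\end{equation}
This shows that $a\ge0$ and that $\cS_aE(\mu)\subset E(\nu)$.

Conversely, $E(\nu)$ is spanned by the exterior products of $\rk\nu$ columns of $\hat d\nu$. These are continuous, and the regular points of $\mu$ are dense. So it suffices to consider points where $p$ is regular and (\ref{image}) has dimension $\rk\nu$. There we can complete a basis of the last summand to a basis of (\ref{image}), using $a$ vectors each taken from one of the other summands. The exterior product of this basis lies in $\cS_aE(\mu)$. This proves item 1.

Under the hypothesis of item 2 we have $\im\hat dc_q\subset A_{c(q)}W_p$ for every regular $p$, which is the stated inclusion. By Lemma \ref{lem:coset} and (\ref{cosetE}), the space $A_{c(q)}E(\mu)$ does not depend on $q$. By item 1 with $a=0$, it equals $E(c*\mu)$.
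\end{proof}

We come to the central step. It starts from an invariant space $E(\mu)$ and from patches that raise the rank. It produces a new invariant space, and the rank goes up at every step used.

\begin{proposition}\label{prop:stage}
Let $g\in G$, and let $\mu$ be a sheet with $E(\mu)\subset\cE_k$ and $A_gE(\mu)=E(\mu)$. Let $b>\rk\mu$ be an integer. Suppose that there are patches $c_1,c_2,\dots$ and points $g_i\in\im c_i$ such that $g_i\to g$ and $\rk(c_i*\mu)\ge b$ for all $i$. Then there are $l\ge1$ and a sheet $\mu'$ such that
\[
E(\mu')\subset\cE_{k+l},\qquad A_gE(\mu')=E(\mu'),\qquad \rk\mu'\ge b+l-1,
\]
and $\delta_{k+j}\ge b+j-1$ for $1\le j\le l$.
\end{proposition}
\begin{proof}
Write $A_i=A_{g_i}$. For a strictly increasing tuple $I=(i_1,\dots,i_j)$, put $\mu_I=c_{i_1}*\cdots*c_{i_j}*\mu$ and $E(I)=E(\mu_I)$. By Lemma \ref{lem:compose}, $E(I)\subset\cE_{k+j}$.

By Ramsey's theorem we may pass to a subsequence for which, when $j\le n+1$, both $\rk\mu_I$ and $\dim E(I)$ depend only on the length $j$ of $I$. Denote this rank by $d_j$. Then $1\le b\le d_1\le\cdots\le d_{n+1}\le n$, so there is a least $l\le n$ with $d_l=d_{l+1}$. For $1\le j\le l$ we get
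\[
\delta_{k+j}\ge d_j\ge b+j-1 .
\]

Fix $i_0<\cdots<i_{l-1}$. Let $a=d_l-\rk\mu$ and $\cS=\cS_a(c_{i_0},\dots,c_{i_{l-1}})$. For $i>i_{l-1}$ we have $\cS A_i\subset\cS_a(c_{i_0},\dots,c_{i_{l-1}},c_i)$. Since $d_{l+1}=d_l$, the two items of Lemma \ref{lem:compose} give
\[
\cS A_iE(\mu)\subset E(i_0,\dots,i_{l-1},i)=A_{i_0}E(i_1,\dots,i_{l-1},i).
\]
Let $E_\infty$ be any accumulation point, in the Grassmannian, of $E(i_1,\dots,i_{l-1},i)$ as $i\to\infty$. Since $A_i\to A_g$ and $A_gE(\mu)=E(\mu)$, we obtain
\[
E(i_0,\dots,i_{l-1})=\cS E(\mu)=\cS A_gE(\mu)\subset A_{i_0}E_\infty .
\]
The two outer spaces have the same dimension, so they are equal. The accumulation point is therefore unique, and
\begin{equation}\label{shift}
E(i_0,\dots,i_{l-1})=A_{i_0}\lim_{i\to\infty}E(i_1,\dots,i_{l-1},i).
\end{equation}

For $I=(i_1,\dots,i_l)$, define $\widetilde E(I)=(A_{i_1}\cdots A_{i_l})^{-1}E(I)$. Then (\ref{shift}) becomes
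\begin{equation}\label{shift2}
\widetilde E(i_0,\dots,i_{l-1})=A_g\lim_{i\to\infty}\widetilde E(i_1,\dots,i_{l-1},i).
\end{equation}
Applying (\ref{shift2}) $l$ times gives
\[
\widetilde E(I)=A_g^{\,l}\lim_{j_1\to\infty}\cdots\lim_{j_l\to\infty}\widetilde E(j_1,\dots,j_l).
\]
So $\widetilde E(I)$ is one space $\widetilde E$, independent of $I$, and (\ref{shift2}) says that $A_g\widetilde E=\widetilde E$. Moreover, $A_{i_1}\cdots A_{i_l}\widetilde E=E(I)$ lies in $\cE_{k+l}$, which is closed. Letting $i_1\to\infty$, we get $\widetilde E=A_g^{\,l}\widetilde E\subset\cE_{k+l}$.

Finally, fix one tuple $I$ of length $l$. Put $f_i(x)=g_i\psi(x)$ and $\mu'=(f_{i_1}\circ\cdots\circ f_{i_l})^{-1}\circ\mu_I$. Then $\hat d\mu'=(A_{i_1}\cdots A_{i_l})^{-1}\hat d\mu_I$. Hence $\mu'$ is a sheet of rank $d_l$ with $E(\mu')=\widetilde E$.
\end{proof}

The last lemma supplies the patches. For a $C^1$ path one could take a short piece of the path itself. A Lipschitz path has to be replaced by an analytic arc, which may leave $K$.

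\begin{lemma}\label{lem:patch}
Let $\lambda:[0,1]\to U$ be piecewise affine, let $\gamma=F\circ\lambda$, and let $\fn\subset\fg$ be a subspace. Let $\Omega\subset(0,1)$ be an uncountable set of times at which $\gamma$ is differentiable and $\hat d\gamma_t\notin A_{\gamma(t)}\fn$. Then every open set $O\supset\gamma(\Omega)$ contains the image of a patch $c$, defined on an interval, with $\hat dc_q\notin A_{c(q)}\fn$ for all $q$.
\end{lemma}
\begin{proof}
We discard the finitely many break points of $\lambda$. Then $(\gamma(t),\R\,\hat d\gamma_t)$ is an input pair for each $t\in\Omega$. Consider the connected embedded analytic submanifolds $M\subset G$ for which
\[
\Omega_M=\{t\in\Omega:\gamma(t)\in M\}
\]
is uncountable. The group $G$ is one of them. Choose one of least dimension.

Let $h$ be a non-zero analytic function on a connected open subset of $M$. In a chart, each zero of $h$ lies in one of the sets $\{\partial^\alpha h=0,\ d(\partial^\alpha h)\ne0\}$. So the zero set of $h$ is covered by countably many connected analytic submanifolds of smaller dimension. By minimality, it contains $\gamma(t)$ for only countably many $t\in\Omega$.

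This has two consequences. First, the condition $A_x\in\cT$ is given by analytic equations in $x$ and holds on $\gamma(\Omega_M)$, so it holds on all of $M$. Second, consider the spaces
\[
D_x=\{X\in\fg:\ d(R_x)_eX\in T_xM,\ \ T_{x,X}\in\cT\},\qquad x\in M .
\]
Up to right translation, they are the kernels of an analytic bundle map from $TM$ to the trivial bundle with fiber $\End(\Lambda\fg)/\cT$. Cover $M$ by countably many connected charts, and on each take for $h$ a minor of this map, of largest order among those that are not identically zero. We see that, for all but countably many $t\in\Omega_M$, the spaces $D_x$ form an analytic vector bundle near $\gamma(t)$.

The set $\Omega_M$ has only countably many isolated points, so we can choose such a $t$ which is not isolated in $\Omega_M$. Then $\gamma'(t)$ is tangent to $M$, and hence $\hat d\gamma_t\in D_{\gamma(t)}$. Extend this vector to a local analytic section of $D$, and let $c$ be the integral curve through $\gamma(t)$ of the corresponding vector field on $M$. Both $T_{c(q),1}$ and $T_{c(q),\hat dc_q}$ lie in $\cT$. On a short interval, $c$ stays in $O$ and $\hat dc_q\notin A_{c(q)}\fn$. By Lemma \ref{lem:rigid}, $c$ is a patch on some subinterval.
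\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
By Lemmas \ref{lem:basic} and \ref{lem:interior}, it is enough to prove that
\begin{equation}\label{goal}
\delta_j\ge\min\{\dim\fh,\ r+j-1\}\qquad\text{for all }j\ge1 .
\end{equation}
Call a pair $(\mu,k)$, formed by a sheet and an integer $k\ge0$, \emph{good} if
\begin{itemize}
\item[(a)] $E(\mu)\subset\cE_k$, and $A_gE(\mu)=E(\mu)$ for some $g\in K$;
\item[(b)] $\rk\mu\ge r+k-1$, and $\delta_j\ge r+j-1$ for $1\le j\le k$.
\end{itemize}

\emph{A good pair exists.} A constant map $\mu_0$ is a sheet of rank $0$, and $E(\mu_0)=\cE_0$ is invariant under every $A_g$. If $r=1$, then $(\mu_0,0)$ is good. If $r>1$, there is a ball on which $F$ is a patch $c$ of rank at least $r$. Take $g\in\im c$, and apply Proposition \ref{prop:stage} to $\mu_0$ with $k=0$, $c_i=c$, $g_i=g$ and $b=r$. The resulting pair $(\mu',l)$ is good.

\emph{If $(\mu,k)$ is good and $\rk\mu<\dim\fh$, there is a good pair of larger rank.} Let $g$ be as in (a), let $\fn=\fn(\mu)$, and let $N$ be the connected Lie subgroup of $\fn$. From $A_g\fn=\fn$ we get $g\psi(N)g^{-1}=N$.

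Suppose that $K\subset g\psi(N)=Ng$. Since $e\in K$, this forces $g\in N$, and then $K\subset N=\psi(N)$. Hence $\fh\subset\fn$, which is impossible because $\dim\fn\le\rk\mu$. So $K\not\subset g\psi(N)$. As $U$ is open and connected, there is a piecewise affine path $\lambda$ in $U$ such that the Lipschitz path $\gamma=F\circ\lambda$ starts at $g$ and ends outside $g\psi(N)$.

By Lemma \ref{lem:coset}, the set $\Omega$ of times $t\in(0,1)$ at which $\hat d\gamma_t$ exists and is not in $A_{\gamma(t)}\fn$ has positive measure. Let $t_*<1$ be the largest $t$ such that $\Omega\cap[0,t]$ is a null set, and put $g_*=\gamma(t_*)\in K$. By Lemma \ref{lem:coset} again, $g_*\in g\psi(N)$. So (\ref{cosetE}) gives
\[
A_{g_*}E(\mu)=A_gE(\mu)=E(\mu).
\]
Each set $\Omega_i=\Omega\cap[t_*,t_*+1/i]$ has positive measure. Fix a Riemannian distance on $G$, and apply Lemma \ref{lem:patch} to $\Omega_i$ and the $1/i$-neighborhood of $\gamma(\Omega_i)$. We obtain patches $c_i$ whose images converge to $g_*$. By Lemma \ref{lem:compose}, they satisfy $\rk(c_i*\mu)>\rk\mu$. Now apply Proposition \ref{prop:stage} at the point $g_*$, with $b=\rk\mu+1\ge r+k$. It gives a good pair $(\mu',k+l)$ with $\rk\mu'>\rk\mu$.

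After finitely many repetitions we reach a good pair $(\mu,k)$ with $\rk\mu\ge\dim\fh$. For $j\le k$, inequality (\ref{goal}) follows from (b). For $j\ge k$, it follows from $\delta_j\ge\delta_k\ge\rk\mu$.
\end{proof}

\begin{remark}\label{rem:compact}
The equivalences of Theorem \ref{thm:A} also hold when $U$ is a compact convex neighborhood of $0$ and $F$ is continuous on $U$ and locally Lipschitz on $\Int U$, with $r$ chosen for $F|_{\Int U}$. Indeed, $F(U)$ and $F(\Int U)$ generate the same subgroup \cite[Lemma 3.15 and Corollary 3.16]{CSV}. So restricting the controls to $\Int U$ does not change $\fh$, and it cannot decrease $\tau$.
\end{remark}

\medskip
\noindent{\bf $U$ path-connected, $F$ continuous.} We return to the standing hypotheses of Section \ref{sec:prelim}. Now $F$ may have no derivative at any point, and $K$ may contain no non-constant rectifiable path.

\begin{theorem}\label{thm:B}
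Let $U$ be path-connected and let $F$ be continuous. Then the system (\ref{sys}) is accessible if and only if $\fh=\fg$. In that case
\[
\tau\le\sum_{j\ge0}\,(n-\dim\fh_j)\le\frac{n(n+1)}2 .
\]
In particular, if $F(U)$ generates $G$, then $\tau\le n$ for every automorphism $\psi$.
\end{theorem}

The proof rests on two lemmas about the following substitute for tangency to a submanifold. One should think of $Z_0$ as the boundary of $Z$.

\begin{definition}
Let $Z_0\subsetneq Z$ be compact subsets of $G$. A path $c$ in $G$ is \emph{confined} by $(Z,Z_0)$ if the following holds for all $x\in G$ and all times $s,t$, in either order: if $c(s)x\in Z$, and $c(\theta)x\notin Z_0$ for all $\theta$ in the closed interval between $s$ and $t$, then $c(t)x\in Z$.
\end{definition}

The first lemma uses a minimal carrier of a cohomology class, a standard device of dimension theory.

\begin{lemma}\label{lem:carrier}
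Let $S\subset G$ be compact and non-empty, and let $d=\dim S$. There are compact sets $Z_0\subsetneq Z\subset S$ with the following property. If $\gamma:[0,1]\to G$ is a path with $\dim\big(\gamma([0,1])S\big)\le d$, then $t\mapsto\gamma(t)^{-1}$ is confined by $(Z,Z_0)$.
\end{lemma}
\begin{proof}
By Alexandroff's theorem there are a closed set $C\subset S$ and a non-zero class $\alpha\in\check H^d(S,C)$. By the continuity of \v Cech cohomology and Zorn's lemma, there is a minimal closed set $Z\subset S$ such that the restriction $\alpha_Z\in\check H^d(Z,Z\cap C)$ is non-zero. Put $Z_0=Z\cap C$. Clearly $Z_0\ne Z$.

Suppose that $z=\gamma(s)^{-1}x\in Z$, that $\gamma(\theta)^{-1}x\notin Z_0$ for $\theta$ between $s$ and $t$, and that $\gamma(t)^{-1}x\notin Z$. We derive a contradiction. For $v\in[0,1]$ let $\sigma(v)=\gamma(s)^{-1}\gamma(s+v(t-s))$, and put
\[
Y=\sigma([0,1])Z,\qquad Y_0=\sigma([0,1])Z_0\ \cup\ \sigma(1)Z,\qquad Z'=Z\cap Y_0 .
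\]
These sets are compact, and $\dim Y\le d$. Our assumptions say that $z\notin Y_0$. Hence $Z_0\subset Z'\subsetneq Z$, and by minimality $\alpha_Z$ restricts to zero in $\check H^d(Z',Z_0)$. Consider the restriction maps
\[
\check H^d(Y,Y_0)\longrightarrow\check H^d(Z\cup Y_0,Y_0)\longrightarrow\check H^d(Z,Z')\longrightarrow\check H^d(Z,Z_0).
\]
The first is onto, because $\check H^{d+1}(Y,Z\cup Y_0)=0$. The second is an isomorphism, because it is induced by a relative homeomorphism. The image of the third contains $\alpha_Z$, by the exact sequence of $(Z,Z',Z_0)$. So the inclusion $(Z,Z_0)\to(Y,Y_0)$ induces a non-zero map in cohomology.

On the other hand, the left translations by $\sigma(v)$ form a homotopy of maps of pairs from this inclusion to a map with image in $Y_0$. So the induced map is zero, a contradiction.
\end{proof}

The second lemma follows the limit argument in the proofs of Cartan's closed subgroup theorem and of Yamabe's theorem \cite{Yamabe,Goto}.

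\begin{lemma}\label{lem:confined}
Let $Z_0\subsetneq Z$ be compact subsets of $G$. There is a connected Lie subgroup $N$, with $\dim N\le\dim Z$, which contains every path that starts at $e$ and is confined by $(Z,Z_0)$.
\end{lemma}
\begin{proof}
By definition, the class of confined paths is closed under restriction, reparametrization, reversal, concatenation and right translation. It is also closed under uniform limits. Indeed, let confined paths $c_i$ converge uniformly to $c$, and let $x,s,t$ be as in the definition for $c$. Put $x_i=c_i(s)^{-1}c(s)x$, so that $x_i\to x$ and $c_i(s)x_i\in Z$. For large $i$, the path $c_i(\cdot)x_i$ avoids $Z_0$ between $s$ and $t$. Thus $c_i(t)x_i\in Z$, and $c(t)x\in Z$ in the limit.

Fix a right-invariant Riemannian metric. Let $\ell(g)\in[0,\infty]$ be the infimum of the diameters of the confined paths from $e$ to $g$. Then $\ell(gh)\le\ell(g)+\ell(h)$ and $\operatorname{dist}(e,g)\le\ell(g)$. Let $\fn$ be the set of $X\in\fg$ such that $t\mapsto\exp tX$, $t\in[0,1]$, is confined. By the closure properties above, $\fn$ is stable under multiplication by real numbers. Also $\ell(\exp X)\le|X|$ for $X\in\fn$. We claim that, for $X_i\in\fg$ and positive integers $k_i$,
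\begin{equation}\label{limit}
X_i\to0,\quad \ell(\exp X_i)\to0,\quad k_iX_i\to X\qquad\Longrightarrow\qquad X\in\fn .
\end{equation}
To see this, take confined paths $c_i$ from $e$ to $\exp X_i$ whose diameters tend to $0$. For $0\le j<k_i$, run through $c_i(\cdot)\exp(jX_i)$ during the interval $[j/k_i,(j+1)/k_i]$. The resulting paths are confined. They converge uniformly to $t\mapsto\exp tX$, because $|jX_i-tX|\le|X_i|+|k_iX_i-X|$ on that interval. This proves (\ref{limit}).

Let $X,Y\in\fn$. Apply (\ref{limit}) to the logarithms of
\[
\exp(X/i)\exp(Y/i)\qquad\text{and}\qquad\exp(X/i)\exp(Y/i)\exp(-X/i)\exp(-Y/i),
\]
with $k_i=i$ and $k_i=i^2$ respectively. It follows that $\fn$ is a subalgebra. Let $N$ be its connected Lie subgroup. If $z\in Z\setminus Z_0$, then $\exp(X)z\in Z$ for all small $X\in\fn$. Hence $\dim N\le\dim Z$.

Next, there is $\varepsilon>0$ such that $\ell(g)<\varepsilon$ implies $g\in N$. Otherwise, take $g_i\notin N$ with $\ell(g_i)\to0$, and let $\mathfrak m$ be a linear complement of $\fn$. For large $i$ we can write $g_i=\exp X_i\exp Y_i$, where $X_i\in\fn$ and $Y_i\in\mathfrak m\setminus\{0\}$ tend to $0$. Then $\ell(\exp Y_i)\le|X_i|+\ell(g_i)\to0$. Take $k_i=\lfloor1/|Y_i|\rfloor$ and pass to a subsequence. By (\ref{limit}), a unit vector of $\mathfrak m$ lies in $\fn$, which is absurd.

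Finally, let $c$ be confined with $c(0)=e$. By uniform continuity, $\ell(c(t)c(s)^{-1})<\varepsilon$ whenever $|s-t|$ is small enough. Subdividing the interval shows that $c$ lies in $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
By Lemma \ref{lem:basic}, it suffices to prove the bounds when $\fh=\fg$. For $0\le d<n$, let $j(d)$ be the least $j$ with $\dim\fh_j>d$. Equivalently, $j(d)$ is the number of indices $j\ge0$ with $\dim\fh_j\le d$.

Let $S\subset\cR_k$ be a non-empty compact set of dimension $d<n$, and put $j=j(d)$. Lemmas \ref{lem:carrier} and \ref{lem:confined}, applied to $\psi^j(S)$, give a pair $(Z,Z_0)$ and a subgroup $N$ with $\dim N\le d$. Since $\dim H_j>d$, some set $\psi^i(K)$ with $0\le i<j$ is not contained in $N$. Choose a path $\gamma$ in $\psi^i(K)\subset\cR_j$ from $e$ to a point outside $N$. By Lemma \ref{lem:confined}, the path $t\mapsto\gamma(t)^{-1}$ is not confined. By Lemma \ref{lem:carrier}, the compact set
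\[
\gamma([0,1])\,\psi^j(S)\subset\cR_j\,\psi^j(\cR_k)=\cR_{j+k}
\]
has dimension greater than $d$.

Start with $S=\{e\}$ and $k=0$, and repeat this construction. Each value of $d$ occurs at most once. So we obtain a compact set of dimension $n$, hence a set with an interior point, after at most
\[
\sum_{d=0}^{n-1}j(d)=\sum_{j\ge0}(n-\dim\fh_j)
\]
steps. By Lemma \ref{lem:basic} we have $\dim\fh_j\ge\min\{j,n\}$, so the sum is at most $n(n+1)/2$. If $\fh_1=\fg$, the sum equals $n$.
\end{proof}

Taking $U=K$, with $F$ the inclusion and $\psi$ the identity, gives a quantitative complement to Yamabe's theorem.

\begin{corollary}\label{cor:power}
Let $G$ be a connected Lie group of dimension $n$. If a path-connected set $K\subset G$ contains $e$ and generates $G$, then the product of $n$ copies of $K$ has non-empty interior.
\end{corollary}

\subsection{Examples}

Below, $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ for $t\le0$.

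\begin{example}
The bound of Theorem \ref{thm:A} is attained for all $1\le r\le n$. On $G=\R^n$, let $\psi$ permute the standard basis cyclically, $\psi(e_i)=e_{i+1}$, and let $F(u)=u_1e_1+\cdots+u_re_r$ on $U=\R^r$. For $1\le k\le n-r+1$, the set $\cR_k$ is the span of $e_1,\dots,e_{r+k-1}$. So $\tau=n-r+1$.

For scalar controls the bound is attained by every accessible system. If $U$ is an open interval and $F$ is locally Lipschitz, then $\cR_{n-1}$ has measure zero, so accessibility gives $\tau=n$. For instance, suppose that the $\bpsi$-orbits of $X,Y\in\fg$ generate $\fg$, and let
\[
F(u)=\exp\big(\chi(u)X+\chi(-u)Y\big).
\]
Here $dF_0=0$, so the ad-rank condition fails. Nevertheless $\fh=\fg$ and $\tau=n$.
\end{example}

\begin{example}\label{ex:plateau}
For smooth $F$, the ranks $\rho_k$ can pause and then grow again. Let $G=\R^9$, with a basis formed by $x_i$, $i\in\Z/3\Z$, and $y_i$, $i\in\Z/6\Z$. Let $\psi$ raise every index by one. Let $B_0$ and $B_1$ be linear isomorphisms from $\R^4$ onto
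\[
V_0=\operatorname{span}\{x_0,y_0,y_1,y_2\}\qquad\text{and}\qquad V_1=\operatorname{span}\{x_1,y_2,y_3,y_4\}.
\]
On $U=\R\times\R^4$, define $F(t,v)=\chi(t)B_0v+\chi(-t)B_1v$. The image of $dF$ is $V_0$ for $t>0$, it is $V_1$ for $t<0$, and it is zero for $t=0$. Thus $\rho_k$ is the largest dimension of a sum $\sum_{j<k}\psi^jV_{w_j}$ with $w_j\in\{0,1\}$.

We have $\rho_1=4$, and the word $01$ gives $\rho_2=8$. A word of length three yields all three vectors $x_i$ only if $w_0+w_1+w_2\equiv0\pmod 3$, that is, only if it is constant. A constant word of length three yields only five of the vectors $y_i$. Hence $\rho_3=8$. The word $0000$ gives $\rho_4=9$.
\end{example}

\begin{example}
Connectedness of $U$ cannot be dropped from Theorem \ref{thm:A}. Let $G=\mathrm{SO}(3)$ and $\psi=\mathrm{id}$. Let $X$ generate the rotations about the first axis, and let $g$ permute the three axes cyclically. On $U=(-1,1)\cup(2,3)$, put $F(u)=\exp uX$ on the first interval and $F(u)=g$ on the second. After merging adjacent exponentials, a product of four values of $F$ depends on at most two parameters. So $\cR_4$ has measure zero. On the other hand, $\exp(t_1X)\,g\exp(t_2X)\,g\exp(t_3X)$ has rank $3$ at $t=0$. Hence $\tau=5>\dim G$.
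\end{example}

\begin{example}
Let $G$ be the three-dimensional Heisenberg group, with Lie algebra spanned by $X$, $Y$ and $[X,Y]$. Let $w:[-1,1]\to\R$ be continuous and nowhere differentiable, with $w(0)=0$, and put
\[
F(u)=\exp\big(uX+w(u)Y\big).
\]
The map $F$ is nowhere differentiable, so neither \cite{CSV} nor Theorem \ref{thm:A} applies. A proper connected Lie subgroup of $G$ projects into a line of $G/[G,G]\simeq\R^2$, whereas the image of $F$ projects onto the graph of $w$. So this image generates $G$. By Theorem \ref{thm:B}, the system is accessible with $\tau\le3$ for every automorphism $\psi$.
\end{example}

\section{Conclusion}

For $C^1$ input maps on the control ranges considered in \cite{CSV}, the condition $\fh=\fg$ forces accessibility within $n-r+1$ steps, the same optimal bound as for linear systems on $\R^n$. For locally Lipschitz input maps on those ranges, $n$ steps suffice. The criterion itself needs only a continuous input map on a path-connected control range.

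One question remains open. For a continuous input map whose image does not generate $G$, the bound of Theorem \ref{thm:B} exceeds $n$, and we have no example showing that more than $n$ steps can be needed.

\end{document}
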